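\documentclass[conference,letterpaper,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\uv}{\underline{v}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{How Many Private Bits Select an Equilibrium?\\
Zero-Rate Gray-Wyner Coding for Supermodular Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An encoder commits to a code that describes $n$ i.i.d.\ symbols over the Gray-Wyner network, and two decoders with interdependent costs play the Bayes-Nash equilibrium that is worst for it. We ask how long the private messages must be in order to matter when all three rates vanish. We treat finite supermodular games in which the encoder prefers higher actions and, in one state, raising one's action always pays. Let each private message take $K$ values and let the public message carry $b$ nats. For all but countably many values of the probability of that state, the encoder gains nothing asymptotically if $K(K+b)\ll n$, and it obtains the best cost that vanishing information allows if $K(K+b)\gg n$. When these two costs differ and there is no public message, the transition occurs at $\frac12\log_2 n+O(1)$ private bits. For binary games with two strict equilibria, under one further monotonicity condition, we show that on the boundary of risk dominance it occurs instead at $\frac23\log_2 n+O(1)$ bits.
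\end{abstract}

\section{Introduction}

We consider the strategic communication problem of Bou Rouphael and Le Treust \cite{source}. An encoder sends one public and two private messages over the Gray-Wyner network \cite{GW}. Each decoder's cost depends on the other's action, and the equilibrium is selected against the encoder. The analysis in \cite{source} is in terms of rates. Messages of vanishing rate leave the beliefs about a typical source symbol almost unchanged, so one might expect them to be useless. However, private messages can also break common knowledge and so remove a bad equilibrium. This leads to our question: \emph{how many private bits does it take to remove the bad equilibrium from $n$ stage games at once?}

The commitment model is the Bayesian persuasion of Kamenica and Gentzkow \cite{KG}. With one receiver, rate constraints are treated in \cite{LT} and bounds on the number of messages in \cite{DKQ,AT}. That a rare event can determine play through higher-order beliefs was shown by Rubinstein \cite{Rub}, and the extent of this contagion was bounded by Kajii and Morris \cite{KM}. Information design under adversarial selection is developed in \cite{MPT}. Hoshino \cite{Hos} uses contagion to implement risk-dominant profiles with probability close to one. Morris, Oyama and Takahashi \cite{MOT} characterize the outcomes implementable in the least equilibrium of binary-action supermodular games, and \cite{FC} gives algorithms for networks. These works on equilibrium selection are the closest to ours. They concern a single game, and repeating their schemes letter by letter takes $\Theta(n)$ private bits. The use of private information as a key to a public message, on which one of our codes draws, appears in \cite{LS,SC,KMY}.

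In this paper, we answer the question up to $O(1)$ bits for supermodular games with a favorable state and a monotone encoder, with any finite numbers of actions. Outside a countable set of probabilities of the favorable state, the threshold is $K(K+b)\asymp n$, where $K$ is the size of the private alphabets and $b$ is the public length (Theorem~\ref{th1}). Some exceptions are necessary: for a class of binary games on the boundary of risk dominance, the threshold is $K(\sqrt K+b)\asymp n$ (Theorem~\ref{th2}). The limiting costs in the binary case are those suggested by \cite{KM,Hos,MOT}. Our contribution is the thresholds, which to our knowledge have not been studied.

The exponents have a short explanation. A private message of probability $e^{-\ell}$ can move the beliefs about only $O(b+\ell)$ symbols. With $K$ messages, contagion multiplies probabilities by at most $e^{O(K)}$, so essentially only messages with $\ell=O(K)$ can start it. Together they reach $O(K(K+b))$ stages. On the boundary of risk dominance, the amplification itself consumes information, and $e^{O(K)}$ becomes $e^{O(\sqrt K)}$.

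\subsection{Notations}
We write $[n]=\{1,\dots,n\}$ and $a\wedge a'=\min\{a,a'\}$. The opponent of decoder $\mathcal D_i$ is $\mathcal D_{i'}$. The simplex over a finite set $\mathcal X$ is $\Delta(\mathcal X)$. Information is measured in nats, and $\|\cdot\|$ is the total variation distance, so Pinsker's inequality reads $2\|\mu-\nu\|^2\le D(\mu\|\nu)$. The source is i.i.d.\ with law $P$ on a finite set $\mathcal U$. A bar denotes the average over $U\sim P$, as in $\bar c_e(v_1,v_2)=\E[c_e(U,v_1,v_2)]$.

\section{System Model}

Decoder $\mathcal D_i$ has actions $\mathcal V_i=\{0,\dots,r_i\}$ with $r_i\geq1$. Its cost is $c_i(u,a,v)$, where $a$ is its own action and $v$ is the opponent's. The encoder's cost is $c_e(u,v_1,v_2)$. All costs are normalized to lie in $[0,1]$.

\begin{definition}
An $(n,b,K)$-code is a map $\sigma:\mathcal U^n\to\Delta(\mathcal M_0\times\mathcal M_1\times\mathcal M_2)$ with $|\mathcal M_0|\le e^b$ and $|\mathcal M_1|,|\mathcal M_2|\le K$. A strategy of $\mathcal D_i$ is a map $\tau_i:\mathcal M_0\times\mathcal M_i\to\Delta(\mathcal V_i^n)$. A sequence $(b_n,K_n)$ has \emph{zero rate} if $b_n+\ln K_n=o(n)$.
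\end{definition}

Play proceeds as in \cite{source}.
\begin{itemize}
\item The encoder commits publicly to $\sigma$.
\item The source $U^n$ and the messages are drawn, and $\mathcal D_i$ observes $(M_0,M_i)$.
\item The decoders draw $V_1^n$ and $V_2^n$, randomizing independently.
\item Each agent pays its cost averaged over the $n$ stages.
\end{itemize}
Let $BNE(\sigma)$ be the set of pairs $(\tau_1,\tau_2)$ in which each decoder minimizes its expected cost after every observation of positive probability. The encoder's optimal cost is
\[
\Gamma^n(b,K)=\inf_\sigma\ \max_{(\tau_1,\tau_2)\in BNE(\sigma)}\E\Big[\frac1n\sum_{t=1}^n c_e(U_t,V_{1,t},V_{2,t})\Big].
\]
It is nonincreasing in $b$ and $K$.

\begin{definition}
For $a\ge1$, let $g_i(u,a,v)=c_i(u,a-1,v)-c_i(u,a,v)$. The game is \emph{monotone} if:
\begin{itemize}
\item[(A1)] $g_i(u,a,v)$ is nondecreasing in $v$ (supermodularity);
\item[(A2)] there is a state $u^\star$ with $g_i(u^\star,a,v)>0$ for all $i,a,v$;
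\item[(A3)] $c_e(u,v_1,v_2)$ is nonincreasing in $v_1$ and in $v_2$.
\end{itemize}
\end{definition}

We fix a law $P_0$ on $\mathcal U\setminus\{u^\star\}$. For $s\in[0,1]$, the law $P_s$ gives mass $s$ to $u^\star$ and spreads the rest according to $P_0$. The source law is $P=P_p$ with $0<p<1$.

\section{Main Result}

\begin{definition}
A \emph{structure} is a joint law $Q$ of $(U,W_1,W_2)$, where $W_1$ and $W_2$ have finite alphabets of any size. It defines a one-shot Bayesian game in which $\mathcal D_i$ observes $W_i$. Let $\Phi(Q)$ be the encoder's largest expected cost over the equilibria of this game. The \emph{silent cost} $\Gamma^\circ(p)$ is the value of $\Phi$ when $U\sim P_p$ and $W_1,W_2$ are constant. The \emph{zero-rate cost} is
\[
\Gamma^+(p)=\lim_{R\downarrow0}\ \inf\big\{\Phi(Q):\ Q_U=P_p,\ I(U;W_1,W_2)\le R\big\}.
\]
\end{definition}

In a monotone game, the averaged game $(\bar c_1,\bar c_2)$ has a least Nash equilibrium $v^\circ$, and $\Gamma^\circ(p)=\bar c_e(v^\circ)$; see Lemma~\ref{least}. We call $p$ \emph{regular} if $v^\circ$ is a strict equilibrium and $\Gamma^+$ is left-continuous at $p$.

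\begin{theorem}\label{th1}
In a monotone game, for every $P_0$, all but countably many $p\in(0,1)$ are regular. For regular $p$ and every zero-rate sequence $(b_n,K_n)$,
\begin{equation}\label{law}
\lim_{n\to\infty}\Gamma^n(b_n,K_n)=
\begin{cases}
\Gamma^\circ(p)&\text{if }K_n(K_n+b_n)/n\to0,\\
\Gamma^+(p)&\text{if }K_n(K_n+b_n)/n\to\infty.
\end{cases}
\end{equation}
\end{theorem}

For binary actions we write $g_i(u,v)=g_i(u,1,v)$ and consider the condition
\begin{equation}\label{bin}
\bar g_i(0)<0<\bar g_i(1)\le g_i(u^\star,1),\qquad i=1,2.
\end{equation}
It says that $(0,0)$ and $(1,1)$ are strict equilibria of the averaged game, and that the gain from matching action $1$ is at least its average in state $u^\star$. Multiplying each $g_i$ by a positive constant does not change the equilibria. Under \eqref{bin} we always do this so that $\bar g_i(v)=v-\theta_i$, with $0<\theta_i<1$. The profile $(1,1)$ is strictly risk dominant when $\theta_1+\theta_2<1$.

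\begin{theorem}\label{th2}
In a monotone binary game satisfying \eqref{bin}, we have $\Gamma^\circ(p)=\bar c_e(0,0)$, and:
\begin{enumerate}
\item If $\theta_1+\theta_2<1$, then $\Gamma^+(p)=\bar c_e(1,1)$ and $p$ is regular.
\item If $\theta_1+\theta_2=1$, then $\Gamma^+(p)=\bar c_e(1,1)$, and \eqref{law} holds for zero-rate sequences with $K_n(\sqrt{K_n}+b_n)$ in place of $K_n(K_n+b_n)$.
\item If $\theta_1+\theta_2>1$, then $\Gamma^+(p)=\Gamma^\circ(p)$, and $\Gamma^n(b_n,K_n)\to\Gamma^\circ(p)$ for every zero-rate sequence.
\end{enumerate}
\end{theorem}

\begin{corollary}
Let $\Gamma^+(p)<\gamma<\Gamma^\circ(p)$, and let $K_n^\star$ be the least $K$ with $\Gamma^n(0,K)\le\gamma$. In a monotone game with $p$ regular, $\log_2K_n^\star=\frac12\log_2n+O(1)$. In case 2 of Theorem~\ref{th2}, $\log_2K_n^\star=\frac23\log_2n+O(1)$.
\end{corollary}
\begin{proof}
If $K_n^\star/\sqrt n\to0$ along a subsequence, the first line of \eqref{law} is contradicted. If $K_n^\star/\sqrt n\to\infty$ along a subsequence, the second line is contradicted by $K_n=(K_n^\star-1)\wedge n$. The same argument applies to $n^{2/3}$.
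\end{proof}

\begin{example}\label{ex}
Let $U$ be Bernoulli$(p)$ with $0<p<\frac12$, and let action $1$ mean investing. Before normalization, take $c_i(u,a,v)=a(1-2u-v)$ and $c_e=1-(v_1+v_2)/2$. Then $\theta_i=1-2p$. Suppose that the encoder sends no public message and wants to guarantee an expected investment frequency of $99\%$. It needs $\frac12\log_2n+O(1)$ bits per private link if $p>\frac14$, and $\frac23\log_2n+O(1)$ bits if $p=\frac14$. If $p<\frac14$, no sublinear number of bits guarantees any fixed positive frequency.
\end{example}

\begin{remark}
The theorems concern fixed-length messages and exact equilibria, as in \cite{source}. They do not determine the cost inside the transition window, nor the thresholds at non-regular $p$ outside the class of Theorem~\ref{th2}.
\end{remark}

\section{Achievability Proof of Theorems \ref{th1} and \ref{th2}}

The proof has three ingredients. We first define \emph{ladders}, which are structures with many levels in which contagion can be started from any one of the lowest levels. We then give two codes that share one ladder among all the stages, starting different stages from different levels. Finally, we construct the ladders.

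\subsection{Least Equilibria and Ladders}

A \emph{type} of a structure is a value of $W_1$ or $W_2$ of positive probability. The two alphabets are regarded as disjoint. We write $\pi(x)$, $\pi(x,y)$ and $\pi(y|x)$ for the marginal, joint and conditional probabilities of types, and $\pi(S)=\sum_{x\in S}\pi(x)$. For a law $P'$ on $\mathcal U$, put
\[
\xi_x(P')=\sum_y\pi(y|x)\,\|Q_{U|x,y}-P'\|,\qquad \xi_x=\xi_x(P).
\]
Thus $\xi_x(P')$ is the distance from $P'\otimes\pi(\cdot|x)$ of the belief of $x$ about the state and the opponent's type. If $Q_U=P'$, Pinsker's inequality gives
\begin{equation}\label{pinsker}
\sum_x\pi(x)\xi_x(P')=2\|Q-P'\otimes\pi\|\le\sqrt{2I(U;W_1,W_2)}.
\end{equation}

Given a code, let $Q^{m,t}$ be the law of $(U_t,M_1,M_2)$ given $M_0=m$. The next lemma is essentially \cite[Lemmas 5 and 6]{source}, and the one after it is standard \cite{MR}.

\begin{lemma}\label{split}
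The worst equilibrium cost of a code is $\frac1n\sum_{t,m}\PP(M_0=m)\,\Phi(Q^{m,t})$.
\end{lemma}
\begin{proof}
The decoders randomize independently, so the expected costs at stage $t$ depend only on the $t$-th marginals of their strategies. These marginals can be chosen freely, the costs are additive, and both decoders know $M_0$. Hence a pair of strategies is an equilibrium exactly when its marginals form an equilibrium of every $Q^{m,t}$.
\end{proof}

\begin{lemma}\label{least}
In a monotone game with structure $Q$, let $v^0\equiv0$, and let $v^{r+1}(x)$ be the least best reply of type $x$ to $v^r$. Then $v^r$ increases to an equilibrium $\uv$, no equilibrium uses an action below $\uv$, and $\Phi(Q)=\E[c_e(U,\uv(W_1),\uv(W_2))]$.
\end{lemma}
\begin{proof}
Against $v^r$, the action $v^{r+1}(x)$ is strictly better than every lower action. By (A1), it remains so against any strategy whose actions are at least $v^r$. By induction, $v^{r+1}\ge v^r$ and every equilibrium plays at least $v^r$. The sequence is eventually constant, so its limit is an equilibrium. The last claim follows from (A3).
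\end{proof}

\begin{definition}
Let $(J,W_1,W_2)$ be a finitely supported triple with \emph{label} $J\in[L]$. For $\mathbf s\in[0,1]^L$, let $Q[\mathbf s]$ be the law of $(U,W_1,W_2)$ when $U$ has law $P_{s_J}$ given the triple. For $N<L$, the triple is an \emph{$(N,s_0,\gamma)$-ladder} if $\Phi(Q[\mathbf s])\le\gamma$ whenever
\begin{equation}\label{start}
s_k\ge s_0\ \text{ and }\ s_j=p\text{ for all }j>k,\qquad\text{for some }k\in[N].
\end{equation}
\end{definition}

\subsection{Codebook Generation}

The first code has no public message. It attaches rare labels to rare source events.

\begin{lemma}\label{code1}
Suppose that each $W_i$ takes fewer than $K$ values. Let $E_1,\dots,E_L$ be events of positive probability determined by the set $\{t:U_t=u^\star\}$. Put $s^t_j=\PP(U_t=u^\star|E_j)$ and $Z=\sum_j\PP(J=j)/\PP(E_j)$. Then
\[
\Gamma^n(0,K)\le Z-1+\max_t\Phi(Q[\mathbf s^t]).
\]
\end{lemma}
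\begin{proof}
On observing $u^n$, the encoder selects $j$ with probability $\PP(J=j)\mathbf 1\{u^n\in E_j\}/(Z\,\PP(E_j))$. It then sends a pair drawn from the law of $(W_1,W_2)$ given $J=j$. With the remaining probability it sends an error symbol to both decoders. An error is thus common knowledge, and it has probability $1-1/Z\le Z-1$. Given no error, the label and the messages have the law of $(J,W_1,W_2)$, and the source is distributed as $U^n$ given $E_J$. The structure at stage $t$ is then $Q[\mathbf s^t]$, and Lemma~\ref{split} applies.
\end{proof}

To start the contagion we partition $[n]$ into sets $\mathcal T_1,\dots,\mathcal T_N$ of size at most $\lceil n/N\rceil$ and take
\begin{equation}\label{seed}
E_j=\{U_t=u^\star\text{ for all }t\in\mathcal T_j\},\qquad j\le N.
\end{equation}
Then $\PP(E_j)\ge p^{\lceil n/N\rceil}$. Also $s_j^t=1$ for $t\in\mathcal T_j$, and $s_j^t=p$ for $t\notin\mathcal T_j$.

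The second code uses the public message to point at stages in state $u^\star$. Which stages are meant depends on the label.

\begin{lemma}\label{code2}
For all $s_0,\eps\in(0,1)$ there is $A=A(p,s_0,\eps)$ with the following property. If $A\le N\le n/A$ and $b\ge An/N$, and if there is an $(N,s_0,\gamma)$-ladder with at most $K$ types per decoder, then $\Gamma^n(b,K)\le\gamma+\eps$.
\end{lemma}
\begin{proof}
Choose an integer $\ell_0\geq 1$ with $(1-p)^{\ell_0}\le1-s_0$. Put $\ell=\lceil2\ell_0/\eps\rceil$ and $A=\max\{\ell,2/\eps,2\ln\ell!\}$. Let $N_0=\lfloor N/\ell\rfloor$, so that $N/2\le N_0\ell\le N$, and let $d=\lfloor n/(N_0\ell)\rfloor$. Set aside fewer than $N$ stages, and index the others by $(\beta,c,h)\in[N_0]\times[d]\times[\ell]$. The public message is a list of $d$ permutations $\phi_1,\dots,\phi_d$ of $[\ell]$. Its length is $d\ln\ell!\le An/N\le b$.

The encoder draws $(J,W_1,W_2)$ independently of $U^n$ and sends $M_i=W_i$. If $J>N_0\ell$, the permutations are independent and uniform. Otherwise, it writes $J=(\beta-1)\ell+r$ with $r\in[\ell]$ and does the following, independently for each $c$.
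\begin{itemize}
\item It draws $\phi_c(1),\dots,\phi_c(r-1)$ uniformly without replacement.
\item It draws $\phi_c(r)$ uniformly among the remaining $h$ with $U_{(\beta,c,h)}=u^\star$, or among all the remaining $h$ if there is none.
\item It completes $\phi_c$ uniformly.
\end{itemize}
After the first step, the $\ell-r+1$ remaining symbols are exchangeable. Their ordering by $\phi_c$ is therefore uniform, and independent of the event that one of them equals $u^\star$. Hence $M_0$ is uniform and independent of $(J,W_1,W_2)$. Given all four variables, the symbol at $(\beta,c,\phi_c(r))$ equals $u^\star$ with probability $1-(1-p)^{\ell-r+1}$. The symbols at $(\beta,c,\phi_c(r'))$ with $r'<r$, and those with first index other than $\beta$, were never examined and have law $P$.

The encoder only tests symbols for equality with $u^\star$, so every $Q^{m,t}$ has the form $Q[\mathbf s]$. If $t=(\beta,c,\phi_c(r))$ with $r\le\ell-\ell_0$, the preceding facts show that \eqref{start} holds with $k=(\beta-1)\ell+r$. The other stages form a fraction at most $\ell_0/\ell+N/n\le\eps$. Lemma~\ref{split} concludes the proof.
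\end{proof}

\subsection{Analysis of Bayes-Nash Equilibria}

The next lemma turns a nearly optimal structure for a slightly less favorable prior into a ladder whose weights double at each level. No description of that structure is needed. The proof is in Appendix~\ref{appA}.

\begin{lemma}\label{amp}
In a monotone game, let $0<p'<p$ and $\eps\in(0,1)$. There are $k_0$ and $s_0\in(0,1)$ such that, for all $L>N\ge1$, there is an $(N,s_0,\gamma)$-ladder with at most $k_0L$ types per decoder and
\[
\PP(J\le N)\le2^{N+2-L},\qquad \gamma=\Gamma^+(p')+p-p'+\eps+2^{N+2-L}.
\]
\end{lemma}

For binary games we use a variant of Rubinstein's chain \cite{Rub}. Given reals $f_1,\dots,f_L$, put $\omega_j=\exp(-f_j-2j/L)$. Decoder $\mathcal D_1$ has types $x_1,\dots,x_{L+1}$, and $\mathcal D_2$ has types $y_1,\dots,y_L$. Two pairs carry label $j$:
\[
(x_j,y_j)\text{ with weight }\theta_2\omega_j,\qquad (x_{j+1},y_j)\text{ with weight }(1-\theta_2)e^{-1/L}\omega_j .
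\]
After normalization, $\PP(J=j)$ is proportional to $\omega_j$. For this chain we fix $s_0\in(p,1)$ such that $\E_{P_s}[g_2(U,0)]>0$ for all $s\ge s_0$, which is possible by (A2).

\begin{lemma}\label{chain}
Consider a monotone binary game with \eqref{bin} and $\theta_1+\theta_2\le1$. Suppose that $s_k\ge s_0$ and that $s_j-p\ge\max\{0,f_{j-1}-f_j\}$ for all $j>k$. Then, in the least equilibrium of $Q[\mathbf s]$, both decoders play $1$ whenever $J>k$.
\end{lemma}
\begin{proof}
For $s\ge p$, the law $P_s$ is a mixture of $P$, with weight $\frac{1-s}{1-p}\le e^{-(s-p)}$, and of the point mass at $u^\star$. By (A2) and \eqref{bin},
\[
\E_{P_s}[g_i(U,1)]\ge1-\theta_i,\qquad \E_{P_s}[g_i(U,0)]\ge-\theta_ie^{-(s-p)}.
\]
Type $y_k$ plays $1$ by the choice of $s_0$. Let $k<j\le L$, and suppose that $y_{j-1}$ plays $1$. The unnormalized gain of $x_j$ from playing $1$ is at least
\[
(1-\theta_1)(1-\theta_2)e^{-1/L}\omega_{j-1}-\theta_1\theta_2e^{-(s_j-p)}\omega_j .
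\]
This is positive, because $e^{-(s_j-p)}\omega_j\le e^{-2/L}\omega_{j-1}$ and $(1-\theta_1)(1-\theta_2)\ge\theta_1\theta_2$. So $x_j$ plays $1$. The gain of $y_j$ is then at least $\theta_2(1-\theta_2)(1-e^{-1/L})\omega_j>0$, so $y_j$ plays $1$. Finally, $x_{L+1}$ faces only $y_L$ and plays $1$.
\end{proof}

\subsection{Error Probability and Encoder's Cost}

Fix a zero-rate sequence, drop the index $n$ from $b_n$ and $K_n$, and let $\eps\in(0,1)$. In each argument below, the two cases are treated along the corresponding subsequences.

\emph{Monotone games with $K(K+b)/n\to\infty$.} Fix $p'\in(0,p)$ and use Lemma~\ref{amp} with $L=\lceil(2+\log_2\frac1p)N\rceil$. The ladder has $O(N)$ types.
\begin{itemize}
\item If $b\le K$, then $K/\sqrt n\to\infty$. Take $N=\lceil\sqrt n\rceil$. Apply Lemma~\ref{code1} with the events \eqref{seed} and with sure events for $j>N$. Condition \eqref{start} holds at every stage, and $Z-1\le2^{N+2-L}p^{-N}\le2^{2-N}$.
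\item If $b>K$, then $Kb/n\to\infty$ and $b\to\infty$. Take $N=\lceil An/b\rceil$. Since $b=o(n)$, we have $N\to\infty$. Also $N=o(n)$ and $N=o(K)$, so Lemma~\ref{code2} applies.
\end{itemize}
Letting $\eps\to0$, we obtain, for every $p$, regular or not,
\begin{equation}\label{ach1}
\limsup_n\Gamma^n(b,K)\le\Gamma^+(p')+p-p'\qquad\text{for all }p'\in(0,p).
\end{equation}

\emph{Binary games with \eqref{bin}, $\theta_1+\theta_2\le1$ and $K(\sqrt K+b)/n\to\infty$.} Here $K\to\infty$, and we use the chain with $L=K-2$. We show that
\begin{equation}\label{ach2}
\limsup_n\Gamma^n(b,K)\le\bar c_e(1,1).
\end{equation}

If $b>\sqrt K$, then $Kb/n\to\infty$, and $b\to\infty$ because $b^3>Kb$. Take $f\equiv0$ and $N=\lceil An/b\rceil=o(L)$. Then $\PP(J\le N)\le e^2N/L$. By Lemma~\ref{chain}, the chain is an $(N,s_0,\bar c_e(1,1)+e^2N/L)$-ladder, and Lemma~\ref{code2} applies as before.

If $b\le\sqrt K$, then $L/n^{2/3}\to\infty$. We place a ramp of $N'$ levels above the starting levels. The weights grow along the ramp, and this growth is paid for by small shifts of the beliefs about all $n$ symbols. Put $B=4/(p(1-p))$ and
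\begin{gather*}
N=\lceil n^{2/3}\rceil,\qquad N'=\Big\lceil\sqrt{9Bn\lceil n/N\rceil\ln(1/p)}\,\Big\rceil=O(n^{2/3}),\\
d_j=N'\wedge\max\{1,N+N'+1-j\},\qquad z_j=\frac{d_j}{3Bn},\qquad f_j=Bnz_j^2=\frac{d_j^2}{9Bn}.
\end{gather*}
For $j\le N$, use the events \eqref{seed}. For $N<j\le N+N'$, let $E_j$ be the event that at least $n(p+z_j)$ symbols equal $u^\star$. For $j>N+N'$, use the sure event.

On the ramp, exchangeability gives $s_j^t\ge p+z_j$, while
\[
f_{j-1}-f_j\le\frac{2d_j+1}{9Bn}\le z_j .
\]
For every other $j\ge2$ we have $f_{j-1}=f_j$ and $s_j^t\ge p$. So Lemma~\ref{chain} applies to each $t\in\mathcal T_k$, and
\[
\Phi(Q[\mathbf s^t])\le\bar c_e(1,1)+\PP(J\le N+N').
\]

Next, $e^{-f_j}\le e^B\,\PP(E_j)$ for all $j\le N+N'$ and large $n$. For $j\le N$, this follows from the choice of $N'$. On the ramp it is Lemma~\ref{tail} of Appendix~\ref{appC}, since $z_j=O(n^{-1/3})$. Above the ramp, $\omega_j\ge e^{-3}$. Therefore
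\[
\sum_{j\le N+N'}\frac{\PP(J=j)}{\PP(E_j)}\le\frac{e^{B+3}(N+N')}{L-N-N'}\to0 .
\]
This sum bounds both $Z-1$ and $\PP(J\le N+N')$, so Lemma~\ref{code1} gives \eqref{ach2}.

\section{Converse Proof of Theorems \ref{th1} and \ref{th2}}

\begin{lemma}\label{single}
For every zero-rate sequence, $\Gamma^+(p)\le\liminf_n\Gamma^n(b_n,K_n)\le\limsup_n\Gamma^n(b_n,K_n)\le\Gamma^\circ(p)$.
\end{lemma}
\begin{proof}
Constant messages give the upper bound. For the lower bound, fix a code, let $T$ be uniform on $[n]$ and independent of the rest, and put $U=U_T$ and $W_i=(M_0,M_i,T)$. Both decoders know $(M_0,T)$, so by Lemma~\ref{split} the worst cost of the code is the value of $\Phi$ at this structure. Since the source is i.i.d.,
\[
I(U;W_1,W_2)\le\tfrac1nI(U^n;M_0,M_1,M_2)\le(b_n+2\ln K_n)/n\to0.\qedhere
\]
\end{proof}

The next lemma bounds the reach of contagion in a single stage. It is proved in Appendix~\ref{appB}.

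\begin{lemma}\label{cont}
Consider either of two settings:
\begin{itemize}
\item[(a)] any finite game, with $v^\circ$ a strict equilibrium of the averaged game, and $\alpha=1$;
\item[(b)] a monotone binary game with \eqref{bin} and $\theta_1+\theta_2\ge1$, with $v^\circ=(0,0)$ and $\alpha=\frac12$.
\end{itemize}
There are $\eta,C>0$, depending only on the game and on $P$, with the following property. Take any structure with at most $K$ types per decoder, and any set $\mathcal H$ of types with $\sum_{x\in\mathcal H}\xi_x^2\le\eta^2$. Then some equilibrium satisfies
\[
\PP\big((V_1,V_2)\ne v^\circ\big)\le e^{CK^\alpha}\pi(\mathcal H^c).
\]
Moreover, in (b) with $\theta_1+\theta_2>1$, we have $\Gamma^+(p)=\Gamma^\circ(p)$.
\end{lemma}

\begin{lemma}\label{lower}
In the settings of Lemma~\ref{cont}, for all $n,b,K$,
\[
\Gamma^n(b,K)\ge\bar c_e(v^\circ)-\frac1n-\frac{K\big(b+CK^\alpha+\ln(2K^2n)\big)}{\eta^2n}.
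\]
\end{lemma}
\begin{proof}
Fix a code and a public message $m$ of probability $q_m>0$. The structures $Q^{m,t}$, $t\in[n]$, have the same law $\pi$ of types. Write $\xi_{x,t}$ for the value of $\xi_x$ in $Q^{m,t}$.

Given the three messages $(m,x,y)$, the law of $U^n$ is at most $P^{\otimes n}/(q_m\pi(x,y))$ pointwise. Divergence from a product law is superadditive, so
\[
\sum_tD\big(Q^{m,t}_{U|x,y}\,\big\|\,P\big)\le\ln\frac1{q_m\pi(x,y)}.
\]
Average over $y\sim\pi(\cdot|x)$, whose entropy is at most $\ln K$. By the inequalities of Pinsker and Jensen,
\[
2\sum_t\xi_{x,t}^2\le\ln\frac{K}{q_m\pi(x)}.
\]
Let $\mathcal H$ be the set of types with $\pi(x)\ge e^{-CK^\alpha}/(2Kn)$. There are at most $2K$ types, so $e^{CK^\alpha}\pi(\mathcal H^c)\le1/n$ and
\begin{equation}\label{budget}
\sum_t\sum_{x\in\mathcal H}\xi_{x,t}^2\le K\Big(\ln\frac1{q_m}+CK^\alpha+\ln(2K^2n)\Big).
\end{equation}
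The number of stages with $\sum_{x\in\mathcal H}\xi_{x,t}^2>\eta^2$ is at most $\eta^{-2}$ times the right side of \eqref{budget}. At these stages choose any equilibrium. At the others choose the equilibrium of Lemma~\ref{cont}, which departs from $v^\circ$ with probability at most $1/n$.

Now average over $m$, using $\sum_mq_m\ln(1/q_m)\le b$. The expected fraction of stages at which $v^\circ$ is not played is at most the sum of the two error terms in the statement. Playing $v^\circ$ throughout would cost $\bar c_e(v^\circ)$, and $c_e\in[0,1]$. The claim follows by Lemma~\ref{split}.
\end{proof}

We can now conclude. If $K(K^\alpha+b)=o(n)$, then $K=o(n^{2/3})$ and $K\ln(2K^2n)=o(n)$. Lemmas~\ref{single} and~\ref{lower} thus give the first line of \eqref{law}, both for regular $p$ and in case 2 of Theorem~\ref{th2}. For regular $p$, the second line follows from Lemma~\ref{single} and from \eqref{ach1} with $p'\uparrow p$.

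To count the non-regular values, apply Lemma~\ref{single} and \eqref{ach1} to $(b_n,K_n)=(0,n)$. This gives $\Gamma^+(p)-p\le\Gamma^+(p')-p'$ for all $p'<p$. A monotone function has at most countably many discontinuities, and hence so does $\Gamma^+$. For $a\ne a'$, the difference $\bar c_i(a,v)-\bar c_i(a',v)$ is affine in $p$, and it is nonzero at $p=1$ by (A2). So $v^\circ$ is strict for all but finitely many $p$. This proves Theorem~\ref{th1}.

In Theorem~\ref{th2}, (A3) gives $\Gamma^+(p)\ge\bar c_e(1,1)$. If $\theta_1+\theta_2\le1$, equality follows from \eqref{ach2} and Lemma~\ref{single}, which also give the remaining limit in case 2. The last inequality in \eqref{bin} is equivalent to $\E_{P_0}[g_i(U,1)]\le g_i(u^\star,1)$ and does not depend on $p$. The hypotheses of case 1 therefore hold in a neighborhood of $p$, on which $\Gamma^+$ is affine. So $p$ is regular. Case 3 follows from Lemmas~\ref{single} and~\ref{cont}. This proves Theorem~\ref{th2}. \hfill$\square$

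\begin{remark}
The alphabets in the definition of $\Gamma^+$ cannot be bounded. The proof of Lemma~\ref{cont}(a) uses only that each type in $\mathcal H$ has a belief about $U$ within $\eta$ of $P$. If $Q_U=P$ and each $I(U;W_i)\le R$, the other types have total mass $O(R)$. With bounded alphabets and $v^\circ$ strict, the limit as $R\downarrow0$ would thus be $\Gamma^\circ(p)$. In particular, in Example~\ref{ex} with $p\ge\frac14$, the lower bound of \cite[Theorem 1]{source} cannot hold at small rates $(0,R,R)$ with the cardinalities stated there. We have not used that theorem.
\end{remark}

\appendices

\section{Proof of Lemma \ref{amp}}\label{appA}

Put $P'=P_{p'}$, so that $P=(1-\delta)P'+\delta P_1$ with $\delta=(p-p')/(1-p')$. Let $g_\star=\min_{i,a,v}g_i(u^\star,a,v)\in(0,1]$. Fix $\kappa>0$ with $6\kappa<\delta g_\star$ and $\kappa\le\eps/2$, and put $s_0=1-\kappa$.

For actions $a'<a$ of $\mathcal D_i$, write $G(u,v)=c_i(u,a',v)-c_i(u,a,v)$. This function lies in $[-1,1]$, is nondecreasing in $v$, and is at least $g_\star$ at $u^\star$. We shall use one observation repeatedly:
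\begin{itemize}
\item[$(\ast)$] If the conditional mean of $G$ exceeds $2\kappa$ on an event of probability at least $1-\kappa$, then its overall mean exceeds $2\kappa(1-\kappa)-\kappa>0$.
\end{itemize}

\emph{Step 1: the building block.} Take a sequence of structures with $Q_U=P'$, $I(U;W_1,W_2)\to0$ and $\Phi(Q)\to\Gamma^+(p')$. Pass to a subsequence along which the law of each $\uv(W_i)$ converges. Let $\hat a_i$ be the largest action in the support of the limit.

In each structure, let $S$ consist of the types $x$, of either decoder $\mathcal D_i$, that satisfy at least one of
\[
\xi_x(P')>\kappa,\qquad \uv(x)>\hat a_i,\qquad \PP\big(\uv(W_{i'})>\hat a_{i'}\,\big|\,x\big)>\kappa .
\]
Let $O_i$ consist of the types $x\notin S$ of $\mathcal D_i$ with $\uv(x)=\hat a_i$. By \eqref{pinsker} and Markov's inequality, $\pi(S)\to0$. Hence $\pi(O_i)$ has a positive limit. Also $\|Q-P\otimes\pi\|\le p-p'+o(1)$. We can therefore fix one structure of the sequence with $\pi(O_1),\pi(O_2)>0$ and
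\begin{gather}
2\pi(S)\le\kappa^2\min_i\pi(O_i),\label{small}\\
\E\big[\bar c_e\big(\uv(W_1)\wedge\hat a_1,\ \uv(W_2)\wedge\hat a_2\big)\big]\le\Gamma^+(p')+p-p'+\eps/2.\label{value}
\end{gather}
Let $k_0$ be its number of types, and let $v^r$ be its iterates from Lemma~\ref{least}.

Take a type $x\notin S$ of $\mathcal D_i$, an integer $r\ge0$, and $a'<a=v^{r+1}(x)$. Then $\E_Q[G(U,v^r(W_{i'}))\,|\,x]>0$. Truncating the opponent's action at $\hat a_{i'}$ changes this mean by at most $2\kappa$. So does replacing the belief of $x$ by $P'\otimes\pi(\cdot|x)$. Passing from $P'$ to $P$, we get
\begin{equation}\label{slack}
\sum_y\pi(y|x)\,\bar G\big(v^r(y)\wedge\hat a_{i'}\big)\ge\delta g_\star-4\kappa>2\kappa .
\end{equation}
Taking $x\in O_i$ and $r$ large, and using monotonicity, we obtain in particular
\begin{equation}\label{slack2}
\bar G(\hat a_{i'})>2\kappa\qquad\text{whenever }a'<a=\hat a_i .
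\end{equation}

\emph{Step 2: stacking copies.} The types of the ladder are the pairs $(j,x)$, where $j\in[L]$ and $x$ is a type of the block. The following pairs of types carry label $j$, and all weights are normalized at the end.
\begin{itemize}
\item \emph{Internal pairs} join $(j,x)$ to $(j,y)$, with weight $2^j\pi(x,y)$.
\item \emph{Links} exist for $j<L$. For each $i$, each type $x\in S$ of $\mathcal D_i$ and each $y\in O_{i'}$, a link joins $(j+1,x)$ to $(j,y)$, with weight
\[
\frac{2^{j+1}\pi(x)}{\kappa}\cdot\frac{\pi(y)}{\pi(O_{i'})}.
\]
\end{itemize}
For $x\in S$ and $j\ge2$, the links at $(j,x)$ all have label $j-1$, and they weigh $1/\kappa$ times as much as its internal pairs. This type thus assigns probability at least $1-\kappa$ to links. For $x\notin S$, by \eqref{small}, the links at $(j,x)$ weigh at most $\kappa2^j\pi(x)$. This type thus assigns probability at least $1-\kappa$ to internal pairs.

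By \eqref{small} again, the links with label $j$ weigh at most $\kappa2^j$ in total. Hence links have probability at most $\kappa$, the total weight of label $j$ lies in $[2^j,2^{j+1}]$, and $\PP(J\le N)\le2^{N+2-L}$.

\emph{Step 3: contagion.} Let $\mathbf s$ satisfy \eqref{start} with index $k$, and let $w$ be the least equilibrium of $Q[\mathbf s]$. We prove by induction on $j>k$ that
\begin{equation}\label{claim}
w(j,x)\ge\uv(x)\wedge\hat a_i\qquad\text{for each $i$ and each type $x$ of }\mathcal D_i .
\end{equation}
To show that a type plays at least $a$, it suffices to show that $G$ has positive mean against $w$ for each $a'<a$.

First let $x\in S$ and $a=\hat a_i$, and condition on the links at $(j,x)$. If $j=k+1$, the state is $u^\star$ with probability at least $1-\kappa$, so the mean of $G$ is at least $g_\star-2\kappa>2\kappa$. If $j>k+1$, the state has law $P$ on each link, and the opponent plays at least $\hat a_{i'}$ by the induction hypothesis. The mean then exceeds $2\kappa$ by \eqref{slack2}. In both cases $(\ast)$ gives $w(j,x)\ge\hat a_i$.

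Next we show by induction on $r$ that $w(j,x)\ge v^r(x)\wedge\hat a_i$ for all $x$. This is clear for $r=0$, and it holds for all $r$ when $x\in S$. Assume it for $r$, and let $x\notin S$ and $a=v^{r+1}(x)$. Conditional on the internal pairs at $(j,x)$, the state and the opponent's type have law $P\otimes\pi(\cdot|x)$. By \eqref{slack} and monotonicity, the mean of $G$ exceeds $2\kappa$. So $(\ast)$ gives $w(j,x)\ge v^{r+1}(x)$. Taking $r$ large proves \eqref{claim}.

With probability at least $1-\kappa-2^{N+2-L}$, the pair is internal and $J>N$. Conditional on this event, the encoder's expected cost is at most the left side of \eqref{value}, by \eqref{claim} and (A3). The lemma follows. \hfill$\square$

\section{Proof of Lemma \ref{cont}}\label{appB}

\emph{Setting (a).} We follow the argument of Monderer and Samet \cite{MS} for the survival of strict equilibria, and count its steps. By strictness, there is $\eta\in(0,1)$ such that $v_i^\circ$ is a best reply to every law of $(U,V_{i'})$ within $2\eta$ of the law under which $U\sim P$ and $V_{i'}=v_{i'}^\circ$.

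Start from $S=\mathcal H^c$. While some type $x\notin S$ assigns probability more than $\eta$ to opponents in $S$, add one such type to $S$. It satisfies $\pi(x)\le\pi(S)/\eta$ before the addition. There are at most $2K$ additions, so the final set satisfies
\[
\pi(S)\le(1+1/\eta)^{2K}\pi(\mathcal H^c).
\]
Let the types outside $S$ play $v^\circ$. By Nash's theorem, the types in $S$ have an equilibrium of the remaining finite game. A type outside $S$ has a belief about $U$ within $\eta$ of $P$, and it assigns probability at most $\eta$ to $S$. It is therefore also playing a best reply. This equilibrium departs from $v^\circ$ with probability at most $\pi(S)$.

\emph{Setting (b).} We use a potential, as in the robustness arguments of \cite{Ui,OT}:
\[
F(v_1,v_2)=\theta_1v_1+\theta_2v_2-v_1v_2\ \ge0 .
\]
Start with every type playing $0$. While some type strictly gains by switching to $1$, switch one such type. By (A1), the gains of the types already switched never decrease, so the final profile is an equilibrium. Let $X=\E[F(V_1,V_2)]$ under the current profile. Initially $X=0$.

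Let $\Lambda=\max_i(\max g_i-\min g_i)$, $\eta=\min_i\theta_i/(2\Lambda)$ and $\lambda=2/(\theta_1\theta_2)$. Suppose that type $x$ of $\mathcal D_i$ switches while it assigns probability $\rho$ to the opponent playing $1$. Its gain is positive and at most $\rho-\theta_i+\Lambda\xi_x$. Hence the increase of $X$ is
\begin{equation}\label{step}
\pi(x)(\theta_i-\rho)\le\pi(x)\min\{1,\Lambda\xi_x\}.
\end{equation}
If $x\in\mathcal H$, then $\xi_x\le\eta$, so $\rho\ge\theta_i/2$. Just before the switch we have $X\ge\pi(x)\rho\,\theta_{i'}$, and therefore
\begin{equation}\label{mass}
\pi(x)\le\lambda X .
\end{equation}
Thus a switch in $\mathcal H$ multiplies $X$ by at most $1+\lambda\Lambda\xi_x$, and any other switch adds at most $\pi(x)$. By the Cauchy--Schwarz inequality, $\sum_{x\in\mathcal H}\xi_x\le\eta\sqrt{2K}$. At every step, then,
\[
X\le\pi(\mathcal H^c)\,e^{\lambda\Lambda\eta\sqrt{2K}}.
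\]
By \eqref{mass}, the types that switch have total mass at most
\[
\pi(\mathcal H^c)\big(1+2K\lambda e^{\lambda\Lambda\eta\sqrt{2K}}\big)\le e^{C\sqrt K}\pi(\mathcal H^c)
\]
for a suitable $C$.

Finally, let $\theta_1+\theta_2>1$ and $Q_U=P$. Summing \eqref{step} and using \eqref{pinsker}, we see that the final profile has $X\le\Lambda\sqrt{2I}$, where $I=I(U;W_1,W_2)$. Since $F$ is now positive off $(0,0)$, we get $\Phi(Q)\ge\bar c_e(0,0)-O(\sqrt I)$, uniformly in the alphabets. Hence $\Gamma^+(p)=\Gamma^\circ(p)$. This is the robustness of the risk-dominant equilibrium \cite{KM}, in the form needed here. \hfill$\square$

\section{Additional Lemma}\label{appC}

The following reverse Chernoff bound is standard.

\begin{lemma}\label{tail}
Let $z\ge0$ satisfy $s:=p+z+n^{-1/2}<1$, and let $E$ be the event that at least $n(p+z)$ source symbols equal $u^\star$. Then $\PP(E)\ge e^{-B(1+nz^2)}$, where $B=4/(p(1-p))$.
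\end{lemma}
\begin{proof}
By Chebyshev's inequality, $E$ has probability at least $3/4$ under $P_s^{\otimes n}$. The data processing inequality gives
\[
\frac34\ln\frac1{\PP(E)}-\ln2\le nD(P_s\|P_p)\le\frac{n(s-p)^2}{p(1-p)}\le\frac{2nz^2+2}{p(1-p)} .
\]
Rearranging proves the claim.
\end{proof}

\end{document}
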